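# A Tight Bound on Perturbation-Induced Variance in Average-Sharpness Federated Learning via Hidden Traces and Replayed Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware federated learning (FL) computes gradients at weights displaced by a distance $\rho$. The analysis of FedWMSAM charges for this by raising the gradient variance from $\sigma^2$ to $\sigma_\rho^2=\sigma^2+(L\rho)^2$. We determine how much of this charge is necessary in the setting where $\sigma_\rho^2$ is a true variance: the direction $\delta$ is random, and the goal is an $\epsilon$-stationary point of the average-sharpness loss $f_\rho(w)=\mathbb E f(w+\rho\delta)$.

Let $f$ be nonconvex and $L$-smooth, let $f_\rho$ have initial gap at most $\Delta$, and let $\delta$ have any law on the unit sphere that is invariant under signed permutations. In high dimension, and for $\epsilon$ below a constant times $\sqrt{L\Delta}$, the minimax number of backpropagations is
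$$\Theta\Big(\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\,(\sigma^2+L\rho\,\epsilon)}{\epsilon^4}+\frac{L^2\rho^2}{\epsilon^2}\Big).$$
Thus $(L\rho)^2$ can be reduced to $L\rho\,\epsilon$, apart from a one-time cost, and no further. The lower bound on the $\rho$-terms holds for every randomized algorithm, even with exact values and gradients at arbitrary points. A federated method attains these terms with linear speedup, using each minibatch once.

## 1 Introduction

Federated learning [2] trains one model on data held by many clients. Because communication is expensive and the data are heterogeneous, a good method should need few rounds and should reach a flat region of the global loss. Momentum is commonly used for the first goal, and sharpness-aware minimization (SAM) [3] for the second.

FedWMSAM [1] combines the two with one backpropagation per local step. For $N$ clients, $S$ participants per round, $K$ local steps and $R$ rounds, its authors state the rate
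$$\sqrt{\frac{L\Delta\,\sigma_\rho^2}{SKR}}+\frac{L\Delta}{R}\Big(1+\frac{N^{2/3}}{S}\Big),\qquad \sigma_\rho^2=\sigma^2+(L\rho)^2, \tag{1}$$
for the squared gradient norm. By this bound, perturbing the weights slows convergence from $R^{-1}$ to $R^{-1/2}$ even when gradients are exact.

The two parts of $\sigma_\rho^2$ have different origins. Data noise is imposed on the algorithm, whereas perturbation noise is created by it. An algorithm may repeat a perturbation, reverse it, optimize it or omit it. Lower bounds that rely on an adversarial stochastic oracle therefore say nothing about $(L\rho)^2$.

We find the exact cost of this term for the average-sharpness loss. The argument has three parts.

- **Firstly**, we hide a descent direction in the traces of many random matrices. The perturbation average sees this direction, but one exact gradient reveals only one noisy sample of it.
- **Secondly**, we chain many such problems on the same coordinates without creating spurious stationary points.
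- **Thirdly**, we match the resulting bound by applying each perturbation at two models, on two different minibatches.

The contributions are as follows. All of them concern smooth nonconvex losses and the symmetric perturbation laws of Section 3.2.

- **Lower bound.** For small $\epsilon$ and dimension $\tilde\Omega(\epsilon^{-2})$, every randomized algorithm needs $\Omega(L^2\rho\Delta/\epsilon^3+L^2\rho^2/\epsilon^2)$ exact gradients (Theorem 1). To our knowledge, the best previous bound with exact gradients was $\Omega(L\Delta/\epsilon^2)$.
- **Method & Efficiency.** For $K\ge2$, FedReplay attains this cost divided by $SK$, under arbitrary heterogeneity and uniform client sampling (Theorem 2). Its clients are stateless. Like those of FedWMSAM, they receive at most two vectors and return one.
- **Minimax rate.** For a single loss, the joint dependence on $L,\Delta,\sigma,\rho,\epsilon$ is determined up to absolute constants (Corollary 3).

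## 2 Related Work

### 2.1 Heterogeneous Federated Learning and Variance Reduction

SCAFFOLD [6] corrects client drift with control variates. SCAFFOLD-M [7] adds momentum and obtains (1) with $\sigma$ in place of $\sigma_\rho$. SARAH [11], SPIDER [12] and nested variance reduction [13] estimate gradient differences by evaluating one sample at two points.

Our algorithm borrows these recursive and nested estimators, together with the normalized step of SPIDER. For one client and $\sigma=0$, our upper bound is simply SPIDER with $\delta$ as the sample. However, these variance-reduced guarantees require smooth sample losses and repeated use of each minibatch when $\sigma>0$.

### 2.2 Sharpness-Aware and Randomly Perturbed Training

FedSAM [4] perturbs along a local gradient, while FedLESAM [5] and FedWMSAM [1] derive the direction from the training history. Random directions give average-direction sharpness [8], also known as randomized smoothing [9]. Zhang, Li and Ju [10] minimize this objective with antithetic perturbations and prove matching $T^{-1/2}$ upper and lower bounds for their method. These analyses do not determine what the perturbation costs an unrestricted algorithm.

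### 2.3 Lower Bounds for Stationary Points

Carmon et al. [14] prove the $\epsilon^{-2}$ bound for exact gradients. Arjevani et al. [15] prove $\epsilon^{-4}$ and $\epsilon^{-3}$ bounds for stochastic oracles. Peng, Tang and Jia [16] settle individually smooth finite sums by spreading a weak signal over the components. We use the gated chains, random directions and radial cutoffs of these works, and their balance between the number and the cost of stages.

Static Gaussian perturbations appear in the exact-oracle bounds of [18]. Gaussian posteriors with a shadow run appear in the zeroth-order bounds of [17]. Our conditioning argument comes from matrix-vector lower bounds [19, 20].

The stochastic and finite-sum constructions are free to design each sample function. Here all sample functions are translates of one function, which the algorithm can inspect anywhere.

## 3 Preliminaries

### 3.1 Federated Learning

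The global loss is $f=\frac1N\sum_i f_i$ on $\mathbb R^d$. In each round, $S$ clients are drawn uniformly without replacement, independently of the past. Each performs at most $K$ backpropagations. We use the two assumptions of [1].

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.** A backpropagation at $w$ draws a fresh minibatch $\xi$ and returns $g_i(w;\xi)$, which has mean $\nabla f_i(w)$ and variance at most $\sigma^2$.

### 3.2 Average Sharpness

A law on the unit sphere is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Examples are the uniform law, normalized random signs, and a random signed coordinate vector. For $\delta$ with such a law, put
$$f_\rho(w)=\mathbb E f(w+\rho\delta),\qquad f_{i,\rho}(w)=\mathbb E f_i(w+\rho\delta).$$
These functions are $L$-smooth. We assume $f_\rho(0)-\inf f_\rho\le\Delta$ and seek $\hat w$ with $\mathbb E\|\nabla f_\rho(\hat w)\|^2\le\epsilon^2$.

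### 3.3 Motivation

Lemma 4 of [1] shows that a perturbed stochastic gradient has mean-square error at most $\sigma_\rho^2$. Dividing this error by $SK$ also requires it to be centered, and a bound on the radius does not ensure that. For $f(w)=\frac L2\|w\|^2$, a constant direction adds $L\rho\delta$ to every gradient. Moreover, an algorithm that only seeks a stationary point of $f$ can omit the perturbation.

We therefore study random directions and the target $f_\rho$. Then $g_i(w+\rho\delta;\xi)$ is unbiased for $\nabla f_{i,\rho}(w)$ with variance at most $\sigma_\rho^2$, and (1) holds for $f_\rho$ by [7]. This is the bound that we improve.

## 4 Method

### 4.1 Methodology

**(a) A signal hidden in traces.** Consider the cubic form
$$2\mu\|z\|^2\langle u,y\rangle+Z(z,z,y),$$
where $u$ is a hidden vector of norm about one, $Z$ is a Gaussian tensor of bounded norm, and $\mu\asymp\epsilon/(L\rho)$. Averaging over $z$ almost cancels $Z$ and leaves a slope of order $\mu$ along $u$. An individual gradient is dominated by $Z$. Finding a vector correlated with $u$ takes order $\mu^{-2}$ queries, however they are chosen.

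**(b) One block reused by all stages.** A block with few coordinates receives little of the perturbation, so all stages must share $y$ and $z$. Each stage has its own small *latch* block $x_j$. Aligning $y$ with $u_j$ reveals how to close latch $j$. The latch then stays closed and activates stage $j+1$. A stage uses $O(\rho\epsilon)$ of the initial gap, so there is room for order $\Delta/(\rho\epsilon)$ stages.

**(c) Replaying perturbations.** With a common $\delta$, a gradient difference between $w$ and $w'$ has perturbation noise at most $L\|w-w'\|$. Fresh minibatches still contribute noise of order $\sigma$. We therefore accumulate differences only between models far enough apart that data noise does not dominate.

### 4.2 Proposed Algorithm

**Client replies.** Let $k=\lfloor K/2\rfloor$. On request $(w,w')$, client $i$ draws independent directions and minibatches and returns
$$\frac1k\sum_{j=1}^k\big[g_i(w+\rho\delta_j;\xi_j)-g_i(w'+\rho\delta_j;\xi_j')\big].$$
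On request $w$, it returns $\frac1k\sum_j g_i(w+\rho\delta_j;\xi_j)$.

**Aggregation.** The server processes a request in one of two ways.

- $\mathrm{Sample}(a)$ repeats the request for $a$ rounds and averages all replies.
- $\mathrm{Sweep}(a)$ repeats it until every client has replied $q=\lceil aS/N\rceil$ times. It averages the first $q$ replies of all clients.

**Parameters.** Put
$$b=\Big\lceil\frac1S\max\Big\{\sqrt{N\ln 2N},\ \frac{\sigma^2}{k\epsilon^2},\ \frac{L\rho}{k\epsilon}\Big\}\Big\rceil,\qquad M=bS,\qquad b_*=\Big\lceil\frac{\sigma_\rho^2}{kS\epsilon^2}\Big\rceil,\qquad T=2\Big\lceil\frac{L\Delta}{\epsilon^2}\Big\rceil.$$
Let $J_0=1$. Let $J_1,J_2,J_3,J_4$ be the smallest powers of two that are at least, respectively,
$$\max\{1,\sigma/(\sqrt k\,\epsilon)\},\qquad M,\qquad \max\{M,\sigma/\epsilon\},\qquad kM.$$
Since $\sigma^2/\epsilon^2\le kM$, these periods are nondecreasing. The *level* of step $t$ is the largest $\ell$ such that $J_\ell$ divides $t$.

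**Algorithm 1 (FedReplay).** Set $w_0=0$. For $t=0,\dots,T-1$, with level $\ell$:

1. If $\ell=4$, let $\hat g_t$ be $\mathrm{Sweep}(b_*)$ on request $w_t$.
2. If $\ell\in\{2,3\}$, let $t'<t$ be the latest multiple of $J_3$. Let $\hat g_t$ be $\hat g_{t'}$ plus $\mathrm{Sweep}(bJ_\ell)$ on request $(w_t,w_{t'})$.
3. If $\ell\in\{0,1\}$, let $t'<t$ be the latest multiple of $J_1$. Let $\hat g_t$ be $\hat g_{t'}$ plus $\mathrm{Sample}(bJ_\ell)$ on request $(w_t,w_{t'})$.
4. Set $w_{t+1}=w_t-(\epsilon/L)\,\hat g_t/\|\hat g_t\|$, with no move if $\hat g_t=0$.

Return an iterate $\hat w$ chosen uniformly from the $T/2$ steps with the smallest $\|\hat g_t\|$.

### 4.3 Convergence Analysis

**Theorem 1 (Lower bound).** There are absolute constants $c,C>0$ with the following property. Let $0<\epsilon\le c\min\{L\rho,\sqrt{L\Delta}\}$ and
$$Q=\frac{L^2\rho\Delta}{\epsilon^3}+\frac{L^2\rho^2}{\epsilon^2}.$$
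Fix an even dimension $d\ge C\big(\frac{L^2\rho^2}{\epsilon^2}+\frac{\Delta}{\rho\epsilon}\ln Q\big)$ and any symmetric law. Consider any randomized algorithm that receives the exact pair $(f(w),\nabla f(w))$ at points of its choice.

There is an $L$-smooth $f$ with $f_\rho(0)-\inf f_\rho\le\Delta$ such that, with probability at least $3/4$, each of the first $cQ$ points that the algorithm queries or outputs has $\|\nabla f_\rho\|>2\epsilon$.

Consequently, any federated algorithm that guarantees $\mathbb E\|\nabla f_\rho(\hat w)\|^2\le\epsilon^2$ needs $\Omega(Q/(SK))$ expected rounds in the worst case, even with identical clients and $\sigma=0$.

**Theorem 2 (Upper bound).** Under Assumptions 1 and 2, let $K\ge2$ and $\epsilon^2\le L\Delta$. FedReplay satisfies $\mathbb E\|\nabla f_\rho(\hat w)\|^2\le(25\epsilon)^2$. Its expected number of rounds is
$$O\Big(\frac{Q}{SK}+\frac{L\Delta\sigma^2}{SK\epsilon^4}+\frac{L\Delta}{\epsilon^2}\Big(1+\frac{\sqrt{N\ln 2N}}{S}\Big)+\frac{N\ln 2N}{S}\Big).$$

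The last term pays for reaching every client once, which (1) assumes at initialization. Apart from that cost, $O(R)$ expected rounds give the rate
$$\sqrt{\frac{L\Delta\sigma^2}{SKR}}+\Big(\frac{L^2\rho\Delta}{SKR}\Big)^{2/3}+\frac{L^2\rho^2}{SKR}+\frac{L\Delta}{R}\Big(1+\frac{\sqrt{N\ln 2N}}{S}\Big).$$

**Corollary 3 (Minimax rate).** Let $N=1$, fix a symmetric law in each dimension, and let $\epsilon\le c\sqrt{L\Delta}$ for a small absolute $c$. Under Assumptions 1 and 2, the smallest dimension-independent budget of backpropagations that guarantees $\mathbb E\|\nabla f_\rho(\hat w)\|^2\le\epsilon^2$ is
$$\Theta\Big(\frac{L\Delta}{\epsilon^2}+\frac{L\Delta(\sigma^2+L\rho\,\epsilon)}{\epsilon^4}+\frac{L^2\rho^2}{\epsilon^2}\Big).$$

Appendix A contains the proofs and a comparison of rates.

## 5 Conclusion

For average sharpness in high dimension, treating the perturbation as ordinary gradient noise overstates its leading cost by a factor $L\rho/\epsilon$. Replaying perturbations removes this factor without a second backpropagation on any minibatch. The remaining $\epsilon^{-3}$ cost cannot be removed by momentum, antithetic pairs or adaptively chosen query directions.

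## Appendix A. Convergence Proof and Analysis

### A.1 Proof of the Lower Bound

#### A.1.1 Notations and Definitions

We work with radius one, write $\bar h=\mathbb E\,h(\cdot+\delta)$, and rescale at the end. The letter $C$ denotes absolute constants that may change between lines.

**Cutoffs.** Fix a nondecreasing $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. For $r\ge1$, define in every dimension
$$\pi(v)=\big(1-\psi(\|v\|^2/(4r^2))\big)v.$$
This map is odd, has norm at most $2r$, and is the identity for $\|v\|\le r$. Let $C_0\ge1$ bound the first two derivatives of $\psi$ and $\pi$. It can be chosen independently of $r$ and the dimension. Set
$$B=24C_0^2,\qquad A=2+6BC_0,\qquad r=1+3AC_0,\qquad \theta=1/(8r),$$
$$p(t)=\psi(t-\tfrac12),\qquad H(t)=A\int_0^t\psi,\qquad \kappa(t)=5(1+\tanh t).$$
Then $0\le\kappa\le10$ and $0\le\kappa'\le5$. Also, $\kappa'\ge2$ on $[-1,1]$.

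**Dimensions.** Let $n\ge1$, $0<\mu\le\theta/8$ and $m=\lfloor\theta^2/(64\mu^2)\rfloor$. Write $w=(x,y,z)$, where $x=(x_1,\dots,x_n)$, $x_j\in\mathbb R^{D'}$ and $y,z\in\mathbb R^D$. Thus $d=nD'+2D$. For a sufficiently large absolute constant $C_1$, we require
$$D'\ge C_1\ln(2nm),\qquad D\ge C_1(nD'+\mu^{-2}). \tag{2}$$

**Random data.** For $j=1,\dots,n$, draw independently:

- a uniform unit vector $a_j\in\mathbb R^{D'}$;
- a vector $u_j\sim\mathcal N(0,I_D/D)$;
- a trilinear form $Z_j$ on $\mathbb R^D$ with independent $\mathcal N(0,1/D)$ entries.

With $(e_i)$ the standard basis, put
$$W_j(z,z',y)=2\mu\langle z,z'\rangle\langle u_j,y\rangle+Z_j(z,z',y),\qquad \tau_j=\frac1D\sum_{i=1}^D Z_j(e_i,e_i,\cdot).$$
The data are *regular* if, for every $j$,
$$\|Z_j\|_{\rm op}\le4,\qquad 0.9\le\|u_j\|^2\le1.1,\qquad \|\tau_j\|\le2/\sqrt D.$$
The Sudakov–Fernique inequality gives $\mathbb E\|Z_j\|_{\rm op}\le3$, and $\tau_j\sim\mathcal N(0,I_D/D^2)$. Gaussian concentration and (2) show that the data are regular with probability at least $0.9$. For regular data, $\|\tau_j\|/\mu\le2/\sqrt{C_1}$.

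**The hard function.** Define
$$t_j=\langle a_j,\pi(x_j)\rangle,\qquad s_j=\langle u_j,\pi(y)\rangle,\qquad \Theta_j=(1-p(t_j))\prod_{i<j}p(t_i).$$
The weights $\Theta_j$ are nonnegative and sum to at most one. For $\omega\in[0,2]$, let
$$F_\omega(x,y)=\tfrac12\|x\|^2+\tfrac12\|y\|^2-\sum_jH(t_j)-\sum_j\Theta_j\big(\omega s_j+\psi(s_j)\kappa(t_j)\big).$$
With an absolute constant $\Lambda$ fixed after Lemma 1, set
$$h(x,y,z)=\frac\Lambda2\|z\|^2-\sum_j\Theta_j\,W_j\big(\pi(z),\pi(z),\pi(y)\big)+\mu F_0(x,y).$$

#### A.1.2 Preliminary Lemmas

**Lemma 1 (Smooth gating).** If the functions $q_j$ have values, gradients and Hessians bounded in norm by $G$, then $\sum_j\Theta_jq_j$ has value, gradient and Hessian bounded by $CG$, independently of $n$.

*Proof.* Put $P_j=p(t_j)$. This function of $x_j$ takes values in $[0,1]$ and has Hessian bounded by $C$. Since $1-P_j$ is nonnegative and smooth, $\|\nabla P_j\|^2\le C(1-P_j)$.

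First take constants $c_j\in[-1,1]$ and let $\Phi=\sum_jc_j\Theta_j$. Consider independent trials with success probabilities $P_j$. Then $\Theta_j$ is the probability that the first failure occurs at $j$. Hence $\Phi$ is affine in each $P_j$, and
$$\frac{\partial\Phi}{\partial P_j}=\gamma_j\prod_{l<j}P_l,\qquad |\gamma_j|\le2, \tag{3}$$
where $\gamma_j$ depends only on $P_{j+1},\dots,P_n$. It follows that $\|\nabla\Phi\|^2\le C\sum_j\Theta_j\le C$.

The diagonal blocks of $\nabla^2\Phi$ have norm at most $C$. The off-diagonal blocks have total squared Frobenius norm at most
$$C\sum_{i<j}(1-P_i)(1-P_j)\prod_{l<j,\ l\ne i}P_l\le C.$$
Indeed, each summand is the probability that the first two failures occur at $i$ and $j$.

Now apply the product rule to $\sum_j\Theta_jq_j$ along unit directions. Terms that differentiate $\Theta_j$ are derivatives of $G\Phi$, with $c_j$ frozen at $q_j/G$ or at a directional derivative of $q_j/G$. The other terms are bounded using $\sum_j\Theta_j\le1$. ∎

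Assume from now until Lemma 4 that the data are regular. By Lemma 1, every $F_\omega$ is $C$-smooth. We choose $\Lambda$ so that the Hessians of $h-\frac\Lambda2\|z\|^2$ and of $W_1(\pi(z),\pi(z),\pi(y))$ have norm at most $\Lambda-1$. Then $h$ is $2\Lambda$-smooth, even in $z$, and $1$-strongly convex in $z$. The same holds for $\bar h$. Put $c_*=1/(24\Lambda)$.

**Lemma 2 (No spurious stationary points).** If $\|\nabla F_1(x,y)\|\le\frac14$, then $t_j\ge\frac74$ for every $j$.

*Proof.* At every point, and for every $\omega\in[0,2]$,
$$\|\nabla_yF_\omega-y\|\le(2+10C_0)\cdot2C_0\le B. \tag{4}$$
Thus $\|y\|\le B+1<r$. The numbers $q_i=s_i+\psi(s_i)\kappa(t_i)$ therefore satisfy $|q_i|\le3B$.

We have $\nabla_{x_j}F_1=x_j-\beta_j\nabla_{x_j}t_j$, where
$$\beta_j=A\psi(t_j)+\Theta_j\psi(s_j)\kappa'(t_j)+\sum_iq_i\frac{\partial\Theta_i}{\partial t_j}.$$
By (3), the last sum is at most $6BC_0=A-2$ in absolute value. It vanishes when $t_j\le\frac34$. Hence $0\le\beta_j\le3A$, and $\beta_j\ge2$ whenever $t_j\ge\frac12$.

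It follows that $\|x_j\|\le\frac14+3AC_0<r$. So $t_j=\langle a_j,x_j\rangle$ and $\nabla_{x_j}t_j=a_j$. Taking the component of the gradient along $a_j$ gives
$$|t_j-\beta_j|\le\tfrac14. \tag{5}$$
Every $t_j$ therefore lies in $[-\frac14,\frac12)\cup[\frac74,\infty)$.

Suppose $j$ is the first index with $t_j<\frac12$. Then $\Theta_j=1$ and the other weights vanish, so
$$\nabla_yF_1=y-\big(1+\psi'(s_j)\kappa(t_j)\big)u_j.$$
The inner product with $u_j$ gives $s_j\ge\|u_j\|^2-\|u_j\|/4>\frac12$. Thus $\psi(s_j)=1$ and $\beta_j\ge\kappa'(t_j)\ge2$, contradicting (5). ∎

**Lemma 3 (Effect of the perturbation).** We have $\bar h(0)-\inf\bar h\le C\mu n$. If $t_n\le\frac14$ at $w$, then $\|\nabla\bar h(w)\|>c_*\mu$.

*Proof.* Split $\delta=(\delta_x,\delta_y,\delta_z)$ and set $\omega=2\|\delta_z\|^2$. Since $\|\delta\|=1$, the pair $(\delta_x,\delta_y)$ determines $\omega$. Symmetry gives
$$\mathbb E\delta=0,\qquad \mathbb E\delta\delta^\top=I/d,\qquad \mathbb E[\delta_z\delta_z^\top\mid\delta_x,\delta_y]=\frac{\omega}{2D}I.$$
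Since $\pi(\delta_z)=\delta_z$, we obtain
$$\bar h(x,y,0)=\text{const}+\mu\,\mathbb E\,(F_\omega-\mathcal R_\omega)(x+\delta_x,y+\delta_y), \tag{6}$$
where $\mathcal R_\omega=\frac{\omega}{2\mu}\sum_j\Theta_j\langle\tau_j,\pi(y)\rangle$. By Lemma 1, the value and gradient of $\mathcal R_\omega$ are bounded by $C/\sqrt{C_1}$.

Evenness and convexity show that $\bar h$ is minimized over $z$ at $z=0$. Also, $F_\omega$ differs from $\frac12\|(x,y)\|^2$ by at most $Cn$. The gap bound follows from (6).

Now suppose $\|\nabla\bar h(x,y,z)\|\le c_*\mu$. Strong convexity in $z$ gives $\|z\|\le c_*\mu$. Smoothness then gives $\|\nabla\bar h(x,y,0)\|\le\mu/8$. By (6),
$$\big\|\mathbb E\nabla F_\omega(x+\delta_x,y+\delta_y)\big\|\le\tfrac18+C/\sqrt{C_1}. \tag{7}$$
Together with (4), this yields $\|y\|\le B+1<r-1$.

Let $\Pi$ project onto the span of $u_1,\dots,u_n$. On the ball $\|y'\|<r$, the function $F_\omega(x',y')-\frac12\|y'\|^2$ depends on $y'$ only through $\Pi y'$. Replacing $\delta_y$ by $\Pi\delta_y$ in (7) therefore changes the gradient only by $(0,\delta_y-\Pi\delta_y)$, which has mean zero.

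Removing the remaining displacement changes the expectation by at most
$$C\,\mathbb E\|(\delta_x,\Pi\delta_y)\|\le C\sqrt{(nD'+n)/d}\le C/\sqrt{C_1}.$$
Finally, $F_\omega$ is affine in $\omega$, and $\mathbb E\omega=1-nD'/d$. Lemma 1 gives $\|\mathbb E\nabla F_\omega(x,y)-\nabla F_1(x,y)\|\le C/C_1$.

For large $C_1$, we conclude that $\|\nabla F_1(x,y)\|\le\frac14$. Lemma 2 then gives $t_n\ge\frac74$. ∎

For the next lemma, the data have their original Gaussian law. A *probe* of $W$ with a vector $v$ returns the two matrices $W(v,\cdot,\cdot)$ and $W(\cdot,v,\cdot)$.

**Lemma 4 (One probe is one sample).** Let $(u,Z,W)$ be the data of one stage. Suppose $y$ is computed from at most $m$ adaptive probes and from randomness independent of $(u,Z)$. Then
$$\Pr\big(\langle u,y\rangle>\theta\|y\|\big)\le2e^{-\theta^2D/8}.$$

*Proof.* Condition on the independent randomness. By linearity and $m\le D$, we may assume that there are exactly $m$ probes and that $v_1,\dots,v_m$ are orthonormal. Let $V_i$ be the orthogonal complement of $v_1,\dots,v_i$.

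Given $u$ and the first $i$ replies, the restriction of $Z$ to $V_i\times V_i\times\mathbb R^D$ has independent $\mathcal N(0,1/D)$ entries. This follows by induction. The vector $v_{i+1}$ is determined by the earlier replies, so we can extend it to an orthonormal basis of $V_i$ without changing the conditional law. Reply $i+1$ exposes exactly the remaining entries with $v_{i+1}$ in one of the first two slots. These are independent of the others.

The new information in reply $i$ thus has two conditionally independent parts. The first consists of $W(v_i,v,\cdot)$ and $W(v,v_i,\cdot)$ for $v\in V_i$, and its law does not depend on $u$. The second is
$$Y_i=W(v_i,v_i,\cdot)\sim\mathcal N(2\mu u,\ I/D).$$
The likelihood of $u$ is therefore that of $m$ independent Gaussian observations. Its posterior is Gaussian, with covariance at most $I/D$ and mean
$$\hat u=\frac{2\mu}{1+4\mu^2m}\sum_iY_i\sim\mathcal N\Big(0,\ \frac{4\mu^2m}{1+4\mu^2m}\cdot\frac ID\Big).$$
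Since $4\mu^2m\le\theta^2/16$, we have $\Pr(\|\hat u\|>\theta/2)\le e^{-D/2}$. Given the replies, $y$ is fixed. Hence $\Pr(\langle u-\hat u,y\rangle>\theta\|y\|/2)\le e^{-\theta^2D/8}$. ∎

**Lemma 5 (Stages cannot be skipped).** For every algorithm querying $h$, with probability at least $0.9$ over the data and the algorithm, its first $nm$ points all have $t_n\le\frac14$.

*Proof.* Count the output as a query. Form $h^{(j)}$ from $h$ by replacing $t_j,\dots,t_n$ and $\psi(s_j)$ by zero. This function depends only on the data of stages before $j$ and on $W_j$. Its value and gradient can be computed with one probe of $W_j$, using $v=\pi(z)$. They agree with those of $h$ at every point where
$$s_j\le\tfrac14\qquad\text{and}\qquad t_i\le\tfrac14\ \text{ for all } i\ge j. \tag{8}$$

Consider a shadow run that answers the $j$-th group of $m$ queries with $h^{(j)}$. The queries in this group are independent of $a_j,\dots,a_n$. Since $\|\pi\|\le2r$, the spherical cap bound gives $\Pr(t_i>\frac14)\le e^{-\theta^2D'/2}$ for each such query and each $i\ge j$.

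These queries depend on $(u_j,Z_j)$ only through fewer than $m$ probes. Lemma 4, applied to $\pi(y)$, gives $\Pr(s_j>\frac14)\le2e^{-\theta^2D/8}$.

The probability that (8) ever fails in the shadow run is thus at most
$$n^2m\,e^{-\theta^2D'/2}+2nm\,e^{-\theta^2D/8}\le0.1,$$
by (2). If it never fails, the real and shadow runs coincide by induction on the queries. ∎

#### A.1.3 Proof of Theorem 1

Set
$$\mu=\frac{4\Lambda\epsilon}{c_*L\rho},\qquad f(w)=\frac{L\rho^2}{2\Lambda}\,h(w/\rho).$$
For small $c$, we have $\mu\le\theta/8$ and $m\asymp L^2\rho^2/\epsilon^2$. For regular data, $f$ is $L$-smooth. The inequality $\|\nabla\bar h(w/\rho)\|>c_*\mu$ is equivalent to $\|\nabla f_\rho(w)\|>2\epsilon$. By Lemma 3, the gap of $f_\rho$ is at most $C_2n\rho\epsilon$ for an absolute $C_2$.

**Case 1: $\Delta\ge C_2\rho\epsilon$.** Take $n=\lfloor\Delta/(C_2\rho\epsilon)\rfloor$, so that $nm\asymp Q$. Let $D'$ be the least even integer allowed by (2), and let $D=(d-nD')/2$. The assumption on $d$ gives the rest of (2).

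With probability at least $0.8$, the data are regular and the conclusion of Lemma 5 holds. Hence some fixed regular data satisfy that conclusion with probability at least $3/4$ over the algorithm. Lemma 3 completes this case.

**Case 2: $\Delta<C_2\rho\epsilon$.** Now $m\asymp Q$. Take $D=d/2$ and replace $h$ by
$$h(y,z)=\frac\Lambda2\big(\|y\|^2+\|z\|^2\big)-W_1\big(\pi(z),\pi(z),\pi(y)\big).$$
For regular data, this function is $2\Lambda$-smooth, $1$-strongly convex and even in $z$. For $\|y\|\le1$, the calculation of (6) gives
$$\bar h(y,0)=\text{const}+\frac\Lambda2\|y\|^2-\langle\mu u_1+\tau_1/2,\ y\rangle.$$
So $\bar h$ is minimized at $y^*=(\mu u_1+\tau_1/2)/\Lambda$ and $z=0$, and its gap is at most $\mu^2$. After rescaling, the gap is at most $C\epsilon^2/L\le\Delta$.

If $\|\nabla\bar h(y,z)\|\le c_*\mu$, then $\|y-y^*\|\le c_*\mu$. This gives $\|\Lambda y/\mu-u_1\|\le\frac14$, and hence $\langle u_1,y\rangle>\|y\|/3>\theta\|y\|$. By Lemma 4, this happens among the first $m$ points with probability at most $2me^{-\theta^2D/8}\le0.1$. Fix regular data as in Case 1.

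**Federated algorithms.** Give every client the loss $f$ and list their queries in order. By Markov's inequality, the output has $\|\nabla f_\rho(\hat w)\|\le2\epsilon$ with probability at least $3/4$. With probability at least $1/2$, the algorithm therefore makes at least $\lfloor cQ\rfloor$ queries. Each round contains at most $SK$ of them. ∎

**Remark.** The theorem also holds, with other constants, when Hessian-vector products are allowed. A product for $h^{(j)}$ in direction $(\dot x,\dot y,\dot z)$ needs only the two probes $\pi(z)$ and $\pi'(z)\dot z$. The Hessians of $h$ and $h^{(j)}$ agree under (8).

### A.2 Proof of Convergence for FedReplay

**Lemma 6 (Aggregation).** Sample and Sweep are unbiased for $\nabla f_\rho(w)-\nabla f_\rho(w')$ on request $(w,w')$. Their variances are at most, respectively,
$$\frac{2\big(L^2\|w-w'\|^2+\sigma^2/k\big)}{aS}\qquad\text{and}\qquad\frac{L^2\|w-w'\|^2+2\sigma^2}{kaS}.$$
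On request $w$, Sweep is unbiased for $\nabla f_\rho(w)$ with variance at most $\sigma_\rho^2/(kaS)$. It takes $O(a+(N/S)\ln2N)$ expected rounds.

*Proof.* For each $\delta$, the exact gradient difference of client $i$ has norm at most $L\|w-w'\|$. The two minibatch errors are independent and centered. A difference reply thus has variance at most $(L^2\|w-w'\|^2+2\sigma^2)/k$. A single-point reply has variance at most $\sigma_\rho^2/k$, as seen by comparing each term with $\nabla f_i(w)$.

Sweep averages $Nq\ge aS$ independent replies and weights the clients equally. Sample has the additional variance of uniform client sampling, which is at most $L^2\|w-w'\|^2/(aS)$.

After $R\ge2qN/S$ rounds, the Chernoff bound shows that some client has fewer than $q$ replies with probability at most $Ne^{-RS/(8N)}$. Summing this tail gives the bound on rounds. ∎

**Lemma 7 (Tracking error).** The error $\mathcal E_t=\hat g_t-\nabla f_\rho(w_t)$ satisfies $\mathbb E\|\mathcal E_t\|^2\le43\epsilon^2$.

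*Proof.* Follow the references $t\to t'$ back to a step of level 4. This path is deterministic, and $\mathcal E_t$ is the sum of the aggregation errors along it. Each error is centered given the past, so their variances add.

A reference of level 0 or 1 spans distance at most $J_1\epsilon/L$. A reference of level 2 or 3 spans distance at most $J_3\epsilon/L$. The parameters satisfy
$$\frac{\sigma^2}{k\epsilon^2}\le J_1^2\le4M,\qquad \frac{\sigma^2}{\epsilon^2}\le J_3^2\le4kM^2,\qquad M\le J_2\le2M,\qquad J_4\le2kM.$$
Lemma 6 gives the following bounds, in units of $\epsilon^2$.

| Level | Steps on the path | Variance of each | Total |
|---|---|---|---|
| 0 | at most $1$ | $4J_1^2/M$ | $16$ |
| 1 | at most $J_2/J_1$ | $4J_1/M$ | $8$ |
| 2 | at most $1$ | $3J_3^2/(kMJ_2)$ | $12$ |
| 3 | at most $J_4/J_3$ | $3J_3/(kM)$ | $6$ |
| 4 | $1$ | $1$ | $1$ |

The totals sum to $43$. ∎

**Proof of Theorem 2.** Smoothness gives
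$$f_\rho(w_{t+1})\le f_\rho(w_t)-\frac\epsilon L\|\hat g_t\|+\frac\epsilon L\|\mathcal E_t\|+\frac{\epsilon^2}{2L}.$$
Put $\bar{\mathcal E}=(\frac1T\sum_t\|\mathcal E_t\|^2)^{1/2}$. Summing over $t$ yields $\frac1T\sum_t\|\hat g_t\|\le\epsilon+\bar{\mathcal E}$.

Each of the $T/2$ smallest norms is therefore at most $2(\epsilon+\bar{\mathcal E})$. The mean of $\|\mathcal E_t\|^2$ over those steps is at most $2\bar{\mathcal E}^2$. By Lemma 7 and Minkowski's inequality,
$$\big(\mathbb E\|\nabla f_\rho(\hat w)\|^2\big)^{1/2}\le2\epsilon+(2+\sqrt2)\sqrt{43}\,\epsilon\le25\epsilon.$$

For the cost, note that $(N/S)\ln2N\le M^2/S\le bJ_2$. Also $\sigma_\rho^2/\epsilon^2\le2k^2M^2$, so $b_*\le2bJ_4$. A step of level $\ell$ thus takes $O(bJ_\ell)$ expected rounds. There are at most $T/J_\ell$ such steps with $t\ge1$.

Adding step $0$, the total is $O(bT+b_*+(N/S)\ln2N)$. Substituting the parameters proves the theorem. ∎

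**Proof of Corollary 3.** For the upper bound, use Theorem 2 with $N=S=1$, $K=2$ and accuracy $\epsilon/25$. The number of rounds is then deterministic.

For the lower bound, Theorem 1 supplies both $\rho$-terms when $\epsilon\le cL\rho$. Otherwise those terms are $O(L\Delta/\epsilon^2)$.

The remaining terms come from the following result of [14] and [15, Theorem 3]. For $\epsilon\le c'\sqrt{L\Delta}$, a randomized algorithm needs a budget of $\Omega(L\Delta/\epsilon^2+L\Delta\sigma^2/\epsilon^4)$ to guarantee $\mathbb E\|\nabla f(\hat w)\|\le\epsilon$ for all $L$-smooth $f$ with gap at most $\Delta$ and all unbiased oracles of variance at most $\sigma^2$. This holds in a dimension $d_0$ that depends only on the parameters.

Apply it with gap $\Delta/2$ and accuracy $2\epsilon$, and append unused coordinates to reach dimension $d$. Since $\mathbb E\delta=0$ and $\mathbb E\delta\delta^\top=I/d$,
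$$\|\nabla f_\rho-\nabla f\|\le L\rho\sqrt{d_0/d},\qquad |f_\rho-f|\le\frac{L\rho^2d_0}{2d}.$$
For large $d$, these are at most $\epsilon$ and $\Delta/4$. An algorithm for $f_\rho$ then solves the original problem. ∎

### A.3 Comparison of Convergence Rates

The table gives total backpropagations for an $\epsilon$-stationary point of $f_\rho$ with $N=1$. The common term $L\Delta/\epsilon^2$ is omitted.

| Result | Type | Data noise | Perturbation |
|---|---|---|---|
| Bound (1) [1, 7] | upper | $L\Delta\sigma^2/\epsilon^4$ | $L^3\rho^2\Delta/\epsilon^4$ |
| SPIDER [12] applied to $f_\rho$ | upper | only $\sigma=0$ under our assumptions | $L^2\rho\Delta/\epsilon^3+L^2\rho^2/\epsilon^2$ |
| [14, 15], by padding | lower | $L\Delta\sigma^2/\epsilon^4$ | none |
| **Corollary 3** | **both** | $L\Delta\sigma^2/\epsilon^4$ | $L^2\rho\Delta/\epsilon^3+L^2\rho^2/\epsilon^2$ |

### A.4 Limitation Analysis

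**Choice of objective.** The results concern average sharpness. They do not give the complexity of worst-direction SAM, or a convergence theorem for the momentum-guided direction of FedWMSAM.

**Dimension.** Theorem 1 needs the stated large dimension. Faster rates may be possible in low dimension.

**Communication and tuning.** We do not claim that the participation term $\sqrt{N\ln2N}/S$ is optimal. FedReplay needs $K\ge2$ and knowledge of $L,\Delta,\sigma$. It has not been evaluated experimentally.
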